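# An $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$ lower bound for randomized separable proximal methods for non-linear monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the factor $\sqrt n$ in the complexity of interior point methods for non-linear monotone complementarity problems survives both randomization and the exact solution of proximal subproblems. In each iteration a method may solve $0\in F(x)+G(x)$ and read all derivatives of $F$ at the solution. Here $G$ is any separable maximal monotone operator which is affine in at least a fixed fraction of the $n$ coordinates. Even for gradients of smooth strongly convex functions, a relative error $\varepsilon\le1/4$ requires $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$ iterations. For normalized problems and $e^{-\sqrt n}\le\varepsilon\le1/n$, this order is exact. If $F$ is not required to be a gradient, the bound extends to arbitrary non-diagonal metrics, up to a factor $\log^2n$. The hard operators are non-linear, and no bound for linear programming is claimed.

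**keywords.** monotone complementarity problem, interior point methods, proximal methods, randomized algorithms, lower complexity bounds.

**AMS subject classification.** 90C60, 90C33, 90C51, 90C25, 47H05, 68Q17.

## Introduction

An upper complexity bound describes one algorithm. It does not say which of its terms come from the design of the algorithm and which come from the problem. To separate them one needs a lower bound valid for every method with a given kind of access to the data.

Since the works of Renegar [13] and of Kojima, Mizuno and Yoshise [9], interior point methods have handled $n$ sign constraints in $\mathcal O(\sqrt n\log(1/\varepsilon))$ iterations. Each iteration replaces the constraints by a diagonal quadratic penalty. In this work we show that, for non-linear monotone complementarity problems, no choice of such penalties does better.

The question comes from the work of Sicre and Svaiter [14]. The Newton proximal extragradient method [11] has a dimension-free complexity, but it calls a black box for linearized problems which keep all the constraints. The recent methods with optimal dependence on the smoothness [8, 19] also treat such subproblems as free. In [14] the black box is replaced by a linear solver, and a term $\sqrt n\log(1/\varepsilon)$ appears. One may hope to remove this term with a stronger black box, which treats the non-linear operator exactly and leaves only some constraints to the outer method. With a black box of this kind, the known general bound is still $\mathcal O(\sqrt n\log(1/\varepsilon))$ [16].

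Lower bounds for interior point methods, such as those of Todd and Ye [15], Deza, Nematollahi and Terlaky [5] and Allamigeon, Gaubert and Vandame [1], concern specific families of iterations. Information-based bounds [12, 4] apply to all methods, but usually allow only local evaluations. Woodworth and Srebro [18] allow randomization and proximal oracles. There the metric is Euclidean, the components of the objective are all unknown, and the dimension is a large power of the number of iterations.

Our model allows unlimited computation and randomization. Each subproblem contains the true operator and may keep, say, 99% of the sign constraints exactly. The other constraints are dropped, replaced by equalities, or replaced by quadratic penalties. We prove that after $k\le cn$ subproblems the relative error can still be $\frac12\exp(-Ck/\sqrt n)$, even in convex minimization (Theorem 6.1). This covers Newton and Newton–Josephy methods, Douglas–Rachford splitting with adaptive diagonal metrics, and working-set methods. For monotone operators which need not be gradients, we allow arbitrary metrics together with $cn/\log n$ arbitrary linear inequalities, and lose only logarithmic factors (Theorem 6.2).

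Our operators satisfy the smoothness assumptions of [14]. The Lipschitz constants of their Jacobians are very large, so there is no conflict with bounds which depend on these constants.

The solution of a hard problem lies on a random chain of coordinates. The difficulty is that a randomized method can guess coordinates far along the chain, and monotonicity limits how much of its input an operator can ignore. We overcome it by requiring the activity along the chain to be non-increasing, and by using a threshold proportional to the norm of the unexplained part of the input.

Several ingredients are borrowed. Hidden chains go back to [12, 18], and the encoding of layered networks as monotone problems appears in [17]. A threshold proportional to the residual norm is the device of the square-root lasso [2]; here it plays a role similar to that of the wall function in [4]. The truncation in Section 5 follows the proofs of complete convergence by Hsu and Robbins [7] and Erdős [6].

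Section 1 reviews Minty's parametrization, and Section 2 defines the model. Section 3 constructs the operators. Sections 4 and 5 bound what a subproblem reveals about the near and the far parts of the chain. The lower bounds are proved in Section 6.

## 1 Maximal Monotone Operators and Their Reflections

We use the Euclidean norm in $\mathbb R^n$. The operations $|u|$, $u_+$ and $u_-=(-u)_+$ act coordinatewise. We write $\mathbf N_C$ for the normal cone operator of a closed convex set $C$, and $\Pi_Y$ for the orthogonal projection onto a subspace $Y$. Given two objects $v,v'$ of the same kind, $\Delta v=v'-v$.

By Minty's theorem [10], if $G:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone, then its *reflection*
$$R_G=2(I+G)^{-1}-I$$
is a non-expansive map defined on $\mathbb R^n$. With $a=x+s$ and $u=x-s$,
$$-s\in G(x)\iff a=R_G(u),\qquad\text{and}\qquad \|\Delta a\|^2-\|\Delta u\|^2=4\langle\Delta x,\Delta s\rangle. \tag{1}$$
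We call $G$ *affine* if its graph is an affine subspace. In this case $R_G$ is an affine map. The reflection of $\mathbf N_{\mathbb R^n_+}$ is $u\mapsto|u|$.

**Proposition 1.1.** *Let $0<q<1$ and let $Q:\mathbb R^n\to\mathbb R^n$ be $\sqrt q$-Lipschitz. The relations*
$$x=\tfrac12(a+Q(a)),\qquad F(x)=\tfrac12(a-Q(a)) \tag{2}$$
*define a map $F:\mathbb R^n\to\mathbb R^n$ with the following properties.*

1. *$F$ is $(1-q)/4$-strongly monotone and $4/(1-q)$-Lipschitz.*
2. *For $G$ maximal monotone, $F+G$ has a unique zero. It corresponds in (2) to the fixed point of $R_G\circ Q$.*
3. *If $Q$ is smooth, with bounded derivatives of all positive orders, then so is $F$.*
4. *If $Q=\nabla\Psi$, then $F=\nabla f$, where $f(x)=\langle a,x\rangle-\frac14\|a\|^2-\frac12\Psi(a)-\frac12\|x\|^2$.*

*Proof.* Since $Q$ is a contraction, $a\mapsto x$ is a bi-Lipschitz bijection. By (1), with $s=F(x)$,
$$4\langle\Delta x,\Delta s\rangle\ge(1-q)\|\Delta a\|^2\ge(1-q)(\|\Delta x\|^2+\|\Delta s\|^2),$$
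which proves item 1. Item 2 follows from (1), and item 3 from the inverse function theorem. For item 4, $x$ is the gradient at $a$ of the strongly convex function $\frac14\|\cdot\|^2+\frac12\Psi$. The conjugate of this function is $f+\frac12\|\cdot\|^2$, and its gradient at $x$ is $a=x+F(x)$. □

## 2 The complementarity problem and proximal queries

Given a continuous monotone $F:\mathbb R^n\to\mathbb R^n$, we consider the problem of finding $x^*$ such that
$$x^*\ge0,\qquad F(x^*)\ge0,\qquad\langle x^*,F(x^*)\rangle=0. \tag{3}$$
As in [14], an *$\varepsilon$-solution* is a pair $x,s\ge0$ with $\|F(x)-s\|\le\varepsilon$ and $\langle x,s\rangle\le\varepsilon$.

**Definition 2.1.** *A* query *is a maximal monotone operator $G$. Its* answer *is a zero $x$ of $F+G$, if there is one, together with the germ of $F$ at $x$. If $F=\nabla f$, the germ of $f$ is also returned. A* method *chooses each query, and its final output, as an arbitrary function of a random seed and the previous answers.*

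The single query $G=\mathbf N_{\mathbb R^n_+}$ solves (3), so the queries must be restricted. We consider two classes.

**Definition 2.2.** *Let $G$ be a query.*

1. *$G$ is* $\theta$-separable *if $G(x)=G_1(x_1)\times\dots\times G_n(x_n)$, where the $G_i$ are maximal monotone in $\mathbb R$ and at least $\theta n$ of them are affine.*
2. *$G$ has* non-linear rank at most $\varrho$ *if $G=A+B^T\circ M\circ B$, where $A$ is affine and maximal monotone, $B\in\mathbb R^{\varrho\times n}$, and $M$ is monotone in $\mathbb R^\varrho$.*

The affine coordinates, and $A$, $B$, $M$, may change from one query to the next. Both classes contain $\mathbf N_{\{x\}}$, whose answer gives all derivatives of $F$ at $x$. Hence a Newton step or a Newton–Josephy step costs one query.

The next upper bound is known in substance [9, 14, 16]. A proof is given in Appendix B. We write $\mathbf 1$ for the vector of ones.

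**Proposition 2.3.** *Suppose that (3) has a solution with $\|x^*\|\le1$, and let $\nu_0\ge\max\{1,\sqrt n\|F(\mathbf 1/\sqrt n)\|\}$ be given. For $0<\varepsilon\le1$, a deterministic method finds an $\varepsilon$-solution with at most $1+\lceil8\sqrt n\log(2\nu_0/\varepsilon)\rceil$ queries, all of them affine and separable.*

## 3 Operators with a hidden chain

Let $m\ge2$ be an even integer and let $0<\zeta\le1/100$. Define
$$\gamma=\frac{8}{\sqrt{\zeta n}},\qquad q=1-400\gamma,\qquad r_j=q^{j-1},\qquad N=\lfloor\zeta n/m\rfloor-1. \tag{4}$$
We assume that $n$ is large, and in particular that $\gamma\le10^{-4}$.

A *key* is a sequence of $m(N+1)$ distinct elements of $\{1,\dots,n\}$, divided into consecutive *blocks* $S_1,\dots,S_{N+1}$ of length $m$. Let $\xi_j$ and $w_j$ be the vectors supported on $S_j$ whose entries, in the order of the block, are
$$m^{-1/2}(1,1,\dots,1,1)\qquad\text{and}\qquad m^{-1/2}(1,-1,\dots,1,-1).$$
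All these vectors are orthonormal, and $|w_j|=\xi_j$.

We treat two constructions together. Each has *links* $\alpha$, with an input vector $p_\alpha$, an output vector $\hat p_\alpha$ and a number $\sigma_\alpha$.

* The *gradient chain* has $m=2$ and two strands of links, $\alpha=(j,\pm)$ with $1\le j\le N$. We set
$$p_{j,\pm}=(\xi_j\pm w_{j+1})/\sqrt2,\qquad\sigma_{j,\pm}=\pm1,\qquad\hat p_\alpha=\sigma_\alpha p_\alpha,\qquad\kappa=\sqrt2.$$
* The *directed chain* has $m=10^7$ and one strand, $\alpha=j$ with $1\le j\le N$. We set
$$p_j=\xi_j,\qquad\hat p_j=w_{j+1},\qquad\sigma_j=0,\qquad\kappa=1.$$

The matrices $P=[p_\alpha]$ and $\hat P=[\hat p_\alpha]$ have orthonormal columns. For $0\le h\le N$, let $C_h$ be the set of vectors $y=(y_\alpha)$ which satisfy, on each strand,
$$y_1\ge y_2\ge\dots\ge y_N\ge0,\qquad y_j\le r_j,\qquad y_j=0\ \text{ for }j>h.$$
Replacing the entries with $j>h$ by zero maps $C_N$ into $C_h$.

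A *state* is a pair $(y,z)\in C_N\times\mathbb R^n$, and $z$ is its *residual*. Define
$$\lambda_j(z)=(r_j^4+\|z\|^4)^{1/4},\qquad\varphi_\alpha(y,z)=\gamma\Big[\lambda_\alpha(z)\Big(y_\alpha+\frac{y_\alpha^2}{2r_\alpha}\Big)-y_\alpha^2\Big],$$
where $r_\alpha$ and $\lambda_\alpha$ refer to the level $j$ of the link $\alpha$. With each state we associate
$$\tau_\alpha=\frac{\partial\varphi_\alpha}{\partial y_\alpha}=\gamma\Big[\lambda_\alpha\Big(1+\frac{y_\alpha}{r_\alpha}\Big)-2y_\alpha\Big],\qquad b=\sum_\alpha\sigma_\alpha\nabla_z\varphi_\alpha,$$
$$a=Py+z,\qquad u=\kappa w_1+q(\hat Py-b),\qquad g=P^Tz+\hat P^Tb-\tau. \tag{5}$$
The state is *$h$-stationary* if $y\in C_h$ and $g\in\mathbf N_{C_h}(y)$.

**Lemma 3.1.** *For any state, $b=\beta z$ for a scalar $\beta$ with $|\beta|\le1/50$. For any two states,*
$$q\|\Delta a\|^2-\|\Delta u\|^2\ge q^2\Big(2\langle\Delta y,\Delta g\rangle+\tfrac12\|\Delta z\|^2\Big). \tag{6}$$

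*Proof.* Let $\rho=\|z\|$. Differentiation gives $\nabla\lambda_j=\rho^2z/\lambda_j^3$ and $\|\nabla^2\lambda_j\|\le3\rho^2/\lambda_j^3$. Since there are at most two strands, for $\rho>0$,
$$\gamma\sum_\alpha\frac{r_\alpha\rho^2}{\lambda_\alpha^3}\le2\gamma\Big(\sum_{r_j\ge\rho}\frac{\rho^2}{r_j^2}+\sum_{r_j<\rho}\frac{r_j}{\rho}\Big)\le\frac{4\gamma}{1-q}=\frac1{100}. \tag{7}$$
For $\rho=0$ the left-hand side vanishes. As $0\le y_\alpha\le r_\alpha$, the first assertion follows.

Consider now the segment between two states, parametrized by $[0,1]$, and denote derivatives along it by a dot. At a point of the segment, let $D^2=\gamma\sum_\alpha(\lambda_\alpha/r_\alpha)(\Delta y_\alpha)^2$. The Cauchy–Schwarz inequality and (7) give
$$2\gamma\sum_\alpha|\Delta y_\alpha|\,\|\nabla\lambda_\alpha\|\le2D\Big(\gamma\sum_\alpha\frac{r_\alpha\rho^6}{\lambda_\alpha^7}\Big)^{1/2}\le\frac D5.$$
Therefore
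$$\langle\Delta y,\dot\tau\rangle\ge D^2-2\gamma\|\Delta y\|^2-\tfrac15D\|\Delta z\|,\qquad\|\dot b\|\le\tfrac15D+\tfrac1{20}\|\Delta z\|.$$
It follows that $2\langle\Delta y,\dot\tau\rangle-\|\dot b\|^2\ge-4\gamma\|\Delta y\|^2-\frac1{10}\|\Delta z\|^2$. By integration and Jensen's inequality, the same bound holds with $\Delta\tau,\Delta b$ in place of $\dot\tau,\dot b$.

Expanding the squares in (5), and using $\|\Delta y\|^2\le2\|\Delta a\|^2+2\|\Delta z\|^2$, we obtain
$$\begin{aligned}\|\Delta a\|^2-q^{-2}\|\Delta u\|^2&=2\langle\Delta y,\Delta g\rangle+2\langle\Delta y,\Delta\tau\rangle+\|\Delta z\|^2-\|\Delta b\|^2\\&\ge2\langle\Delta y,\Delta g\rangle+\tfrac12\|\Delta z\|^2-8\gamma\|\Delta a\|^2.\end{aligned}$$
Since $q(1+8\gamma)\le1$, this proves (6). □

**Proposition 3.2.** *For each $a\in\mathbb R^n$ there is a unique $h$-stationary state with $Py+z=a$. Let $Q_h(a)$ be its vector $u$.*

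1. *$Q_h$ is $\sqrt q$-Lipschitz, and the residual is a $2$-Lipschitz function of $a$.*
2. *The state and $Q_h$ depend on the key only through $S_1,\dots,S_{h+1}$.*
3. *For the gradient chain, $Q_h=\nabla\Psi_h$, where $\Psi_h(a)=\kappa\langle w_1,a\rangle+q\mathcal L(a,y(a))$ and*
$$\mathcal L(a,y)=\langle\hat Py,a\rangle-\sum_\alpha\sigma_\alpha\Big(\tfrac12y_\alpha^2+\varphi_\alpha(y,a-Py)\Big).$$

*Proof.* With $z=a-Py$, stationarity is a variational inequality for a continuous map on the compact convex set $C_h$. It has a solution by Brouwer's theorem. Two $h$-stationary states satisfy $\langle\Delta y,\Delta g\rangle\ge0$, so (6) gives uniqueness and item 1. Item 2 holds because $y_\alpha$ and $\varphi_\alpha$ vanish on $C_h$ at levels above $h$.

For item 3, direct computation gives $\nabla_a\mathcal L=\hat Py-b$ and $\partial\mathcal L/\partial y_\alpha=\sigma_\alpha g_\alpha$. On each strand, stationarity at $a$ and $a'$ gives $\langle g,\Delta y\rangle\le0\le\langle g',\Delta y\rangle$. Since $y$ is Lipschitz and $g$ is continuous in $a$, these products are $o(\|\Delta a\|)$. Hence the variation of $y$ does not contribute to the derivative of $\mathcal L(a,y(a))$. □

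Let $\tilde Q_h$ be the convolution of $Q_h$ with a fixed smooth probability density supported in the ball of radius $\gamma^2r_N$ around $0$. Let $F_h$ be the operator given by Proposition 1.1 for $\tilde Q_h$. **The hard operator is $F=F_N$.** It is smooth, has a Lipschitz Jacobian, and is $100\gamma$-strongly monotone and $1/(100\gamma)$-Lipschitz. For the gradient chain it is the gradient of a convex function.

**Lemma 3.3.** *Let $\bar u=\kappa\sum_{j=1}^{N+1}r_jw_j$. The solution of (3) satisfies $\|x^*-\bar u_+\|\le r_N/\gamma$ and $\|F(x^*)-\bar u_-\|\le r_N/\gamma$.*

*Proof.* The state $y_\alpha=r_\alpha$, $z=0$ has $\tau=0$, $b=0$ and $g=0$, so it is $N$-stationary. For this state $a=\kappa\sum_{j\le N}r_j\xi_j$ and $u=\bar u$. Since $|\bar u|-a=\kappa r_{N+1}\xi_{N+1}$,
$$\|\tilde Q_N(|\bar u|)-\bar u\|\le\kappa r_{N+1}+\gamma^2r_N\le2r_N.$$
We have $1-\sqrt q\ge200\gamma$. Hence the fixed point $u^*$ of the contraction $u\mapsto\tilde Q_N(|u|)$ is within $r_N/\gamma$ of $\bar u$. Finally, $x^*=u^*_+$ and $F(x^*)=u^*_-$. □

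Let $G$ be a query and $1\le h\le N$. We denote by $z_h(G)$ the residual of the $(h-1)$-stationary state at the fixed point of $R_G\circ Q_{h-1}$. It is determined by $G$ and $S_1,\dots,S_h$. The next lemma gives conditions under which these blocks also determine the answer to $G$.

**Lemma 3.4.** *Suppose that $z=z_h(G)$ satisfies*
$$\langle\xi_h,z\rangle\le\tfrac14\gamma\lambda_h(z), \tag{8}$$
$$\sum_{j=h+1}^{h+d}\sum_{i\in S_j}|z_i|\le\tfrac18\gamma d\,\|z\|\qquad(1\le d\le N+1-h). \tag{9}$$
*Then $G$ has the same answer for $F$ and for $F_{h-1}$.*

*Proof.* Let $a$ be the fixed point of $R_G\circ Q_{h-1}$. Since $\|z\|\le\lambda_j(z)$, the hypotheses imply, on each strand and for each $d$,
$$\sum_{j=h}^{h+d-1}\langle p_j,z\rangle\le\tfrac14\gamma\lambda_h(z)+\tfrac14\gamma d\|z\|\le\tfrac12\gamma\sum_{j=h}^{h+d-1}\lambda_j(z).$$
Take $\|a'-a\|\le\gamma r_N/20$, and let $(y',z')$ be the $(h-1)$-stationary state at $a'$. Then $\|z'-z\|\le\gamma\lambda_j(z)/10$ for every $j\le N$. At levels $j\ge h$ we have $y'_\alpha=0$, and so
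$$g'_\alpha=(1+\sigma_\alpha\beta')\langle p_\alpha,z'\rangle-\gamma\lambda_\alpha(z').$$
Each $\lambda_j$ is $1$-Lipschitz. Therefore, on each strand,
$$\sum_{j=h}^{h+d-1}g'_j\le(1.02\cdot0.6-0.9)\,\gamma\sum_{j=h}^{h+d-1}\lambda_j(z)<0.$$

Let $y''\in C_N$. Its strands are non-increasing and non-negative, so summation by parts shows that the levels $j\ge h$ make a non-positive contribution to $\langle g',y''-y'\rangle$. So do the other levels, by $(h-1)$-stationarity. Thus $(y',z')$ is $N$-stationary. Hence $Q_N=Q_{h-1}$ in the ball of radius $\gamma r_N/20$ around $a$. For the gradient chain, $\Psi_N=\Psi_{h-1}$ in this ball as well.

The fixed point of $R_G\circ\tilde Q_{h-1}$ is within $\gamma^2r_N/(1-\sqrt q)\le\gamma r_N/200$ of $a$. The two convolutions therefore agree in a neighborhood of it, and Proposition 1.1 concludes the proof. □

## 4 Queries stop at unknown blocks

In this section $G$ and an initial sequence of at least one block are fixed. The following blocks are drawn uniformly, without replacement, from the unused coordinates. We show that (8) soon holds with constant probability. Here and in Section 5, $C$ denotes constants depending only on $m$.

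**Lemma 4.1.** *Consider the gradient chain. Let $G$ be $\theta$-separable, $\zeta\le\theta/30$ and $n$ large. If $S_1,\dots,S_{h-1}$ are fixed and $2\le h\le N$, then $z_h(G)$ satisfies (8) with probability at least $\theta^2/4$.*

*Proof.* The reflection $R_G$ acts coordinatewise, by $1$-Lipschitz functions $R_i$. Let $c_i=R_i(0)$, and let $\Gamma$ be the norm of the restriction of $c$ to the unused coordinates. Call an unused coordinate *regular* if $G_i$ is affine and $|c_i|\le\gamma\Gamma/10$. For such a coordinate, $R_i(t)=\mu_it+c_i$ with $|\mu_i|\le1$.

At most $100/\gamma^2\le2\zeta n$ unused coordinates violate the bound on $c_i$. So there are at least $(\theta-3\zeta)n\ge0.9\,\theta n$ regular coordinates. With probability at least $\theta^2/4$, the block $S_h=(i,i')$ consists of regular coordinates with $\mu_i\le\mu_{i'}$. Assume that this happens, and let $(y,z)$ be the state which defines $z_h(G)$.

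For $l\notin S_1\cup\dots\cup S_h$, the equation $a=R_G(u)$ reads $z_l=R_l(-q\beta z_l)$. Hence $|c_l|\le1.02|z_l|$, and $\|z\|\ge0.9\,\Gamma$.

Put $t=(y_{h-1,+}+y_{h-1,-})/2$ and $t'=(y_{h-1,+}-y_{h-1,-})/2$, so that $t\ge|t'|$. In the coordinates $i$ and $i'$, the equation $a=R_G(u)$ gives
$$z_i=\psi(\mu_i)+\frac{c_i}{1+q\beta\mu_i},\qquad z_{i'}=-\psi(\mu_{i'})+\frac{c_{i'}}{1+q\beta\mu_{i'}},\qquad\psi(\mu)=\frac{q\mu t-t'}{1+q\beta\mu}.$$
The derivative of $\psi$ has the sign of $t+\beta t'\ge0$, so $\psi(\mu_i)\le\psi(\mu_{i'})$. Therefore $\langle\xi_h,z\rangle\le0.15\,\gamma\Gamma\le\gamma\|z\|/4$. □

For non-separable queries the sign argument is not available. We prove instead that the violation of (8) decays geometrically from block to block.

**Lemma 4.2.** *Consider the directed chain. Let $\ell=\lceil\log_2n\rceil$, and let $G$ have non-linear rank at most $\zeta n$. Suppose that $\ell\zeta$ is below a sufficiently small absolute constant and that $n$ is large. If $S_1,\dots,S_{h_0}$ are fixed and $1\le h_0\le N-\ell$, then (8) holds for $h=h_0+\ell$ and $z=z_h(G)$ with probability at least $1/2$.*

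*Proof.* Fix $S_1,\dots,S_h$, with $h_0\le h<h_0+\ell$. Let $(y,z)$ and $(y',z')$ be the states which define $z_h(G)$ and $z_{h+1}(G)$. Write
$$\xi=\xi_{h+1},\quad w=w_{h+1},\quad\lambda=\lambda_h(z),\quad\lambda'=\lambda_{h+1}(z'),\quad t=y'_h,\quad V=(\langle\xi_h,z\rangle-\gamma\lambda)_+.$$
Stationarity gives $\langle y-y',g'\rangle\le0$. Truncating $y'$ at level $h-1$, it also gives $\langle y'-y,g\rangle\le tg_h\le tV$. Since $R_G$ is non-expansive, $E=\|\Delta u\|^2-\|\Delta a\|^2$ is non-negative. Thus (6) implies
$$E+\tfrac14\|\Delta z\|^2\le2tV. \tag{10}$$
As $t\le r_h$ and $V\le\lambda$, we get $\|\Delta z\|\le\sqrt{8r_h\lambda}\le4r_h+\lambda/2$. Together with $\lambda\le r_h+\|z'\|+\|\Delta z\|$, this gives
$$\lambda\le10r_h+2\|z'\|\le13\lambda'. \tag{11}$$

Write $G=A+B^T\circ M\circ B$, and let $\Lambda$ be the linear part of $R_A$, so that $\|\Lambda\|\le1$. Let $K$ be the span of the range of $B^T$ and of the vectors $\xi_j,w_j$ with $j\le h$. Define
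$$Y=K+\Lambda K+\Lambda^TK.$$
This subspace does not depend on $S_{h+1}$, and $\dim Y\le6\zeta n$.

For each of the two states put $x=(a+u)/2$ and $s=(a-u)/2$. By (1), $-s=v+B^T\eta$ with $v\in A(x)$ and $\eta\in M(Bx)$. The vectors $\tilde u=\Delta x+\Delta v$ and $\tilde a=\Delta x-\Delta v$ satisfy
$$\tilde a=\Lambda\tilde u,\qquad\tilde u\in qtw+K,\qquad\tilde a\in\Delta z+K. \tag{12}$$
Since $M$ is monotone,
$$\|\tilde u-\Lambda^T\tilde a\|^2\le\langle\tilde u,(I-\Lambda^T\Lambda)\tilde u\rangle=4\langle\Delta x,\Delta v\rangle\le-4\langle\Delta x,\Delta s\rangle=E.$$
Combining this with (12) and (10), we obtain
$$qt\,\mathrm{dist}(w,Y)\le\sqrt E+\|\Delta z\|\le\sqrt{10tV}.$$

Call $S_{h+1}$ *typical* if $\|\Pi_Yw\|\le1/2$ and $|\langle\xi,z\rangle|\le\gamma\|z\|/8$. For a typical block, the last display and (10) give $t\le15V$ and $\|\Delta z\|\le11V$. By (12), the vector $\Delta z-qt\Lambda w$ belongs to $Y$, and its norm is at most $26V$. Hence
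$$\langle\xi,z'\rangle\le\tfrac18\gamma\lambda'+(26\omega+2\gamma)V,\qquad\omega=|\langle\xi,\Lambda w\rangle|+\|\Pi_Y\xi\|.$$
Define $\chi_h=(\langle\xi_h,z\rangle/\lambda-\gamma/8)_+$, so that $V/\lambda\le\chi_h\le1$. By (11), for a typical block,
$$\chi_{h+1}\le13(26\omega+2\gamma)\chi_h. \tag{13}$$

At least $n/2$ coordinates are unused. Computing the second moments of $w$ and $\xi$ gives
$$\mathbb E\|\Pi_Yw\|^2\le\frac{3\dim Y}{n},\qquad\mathbb E\|\Pi_Y\xi\|^2\le\frac{3(\dim Y+m)}{n},\qquad\mathbb E\langle\xi,z\rangle^2\le\frac{2m}{n}\|z\|^2.$$
So the block fails to be typical with probability at most $C\zeta$. Given the $m/2$ consecutive pairs of the block as unordered pairs, $\xi$ is fixed and the orientations of the pairs are independent. Hence $\mathbb E\langle\Lambda^T\xi,w\rangle^2\le2/m$. Since $m=10^7$, the factor in (13) has mean at most $1/2$ for $\zeta$ small and $n$ large.

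Apply this to the $\ell$ successive blocks, and let $\mathcal E$ be the event that all of them are typical. Then $\mathbb P(\mathcal E)\ge1-C\ell\zeta$ and $\mathbb E[\chi_{h_0+\ell}1_{\mathcal E}]\le2^{-\ell}\le1/n$. Thus $\chi_{h_0+\ell}\le\gamma/8$, which is (8), with probability at least $1-C\ell\zeta-8/(\gamma n)\ge1/2$. □

## 5 An exposure procedure for the key

Condition (9) can fail with constant probability, and it is needed at every query, so a union bound does not suffice. Moreover, the fact that it holds is itself information about the key. The following procedure controls both effects. The key is now uniformly distributed, and $1\le\ell\le N/2$ is an integer.

**Procedure 1**

**Initialization** Expose $S_1$.

**rounds** For $t=1,2,\dots$, as long as at most $N/2$ blocks are exposed:

**1)** Expose the next $\ell$ blocks. Let $h_t$ be the number of exposed blocks.

**2)** Choose a *test* $v^t\in\mathbb R^n_+$ with $\|v^t\|^2\le\zeta n$, as a function of all that has been exposed or announced. For $0\le d\le N+1-h_t$ let
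$$\Sigma_t(d)=\sum_{j=h_t+1}^{h_t+d}\sum_{i\in S_j}v^t_i.$$
Call $d\ge1$ *bad* if $\Sigma_t(d)>d$, or if $v^t_i>d/(20m)$ for some $i\in S_{h_t+d}$. Announce the largest bad $d$, denoted by $D_t$, with $D_t=0$ if there is none.

**3)** Expose the blocks up to the least $h\ge h_t+D_t$ such that
$$\Sigma_s(h-h_s)\le(h-h_s)/2\qquad\text{for all }s\le t. \tag{14}$$
If there is no such $h$, expose all blocks.

Step **3)** leaves a margin in every earlier test. To measure its cost, define $D'_t$ in the same way as $D_t$, with $\Sigma_t(d)>d/2$ in place of $\Sigma_t(d)>d$. This number is not announced, and $D'_t\ge D_t$. Step **3)** stops no later than at $\max_{s\le t}(h_s+D'_s+1)$. By induction, the number of blocks exposed after round $t$ is at most
$$1+\sum_{s\le t}(\ell+1+D'_s). \tag{15}$$

**Lemma 5.1.** *Let $\zeta$ be sufficiently small, depending on $m$. Condition on the history before round $t$, and suppose that at most $N/2$ blocks are exposed. Then:*

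1. *each unexposed entry of the key takes any given value with probability at most $4/n$;*
2. *the law of the next $\ell$ blocks is within $C\ell\zeta$, in total variation, of uniform sampling without replacement from the unused coordinates;*
3. *$\mathbb ED'_t\le C\zeta$, and in particular $\mathbb P(D_t\ne0)\le C\zeta$.*

*Proof.* Let $h$ be the number of exposed blocks. The unexposed part of the key is uniform, subject to the condition that no $d>h-h_s$ is bad for any earlier test $s$. Split this condition into the event $\mathcal A$ that the bounds on single entries hold and the event $\mathcal B$ that the bounds on the sums hold. Let $\mathbb P'$ be the uniform law subject to $\mathcal A$ only.

The numbers $h_s\le h$ are distinct. Hence the number of values which $\mathcal A$ forbids for an entry of a block $j>h$ is at most
$$\sum_{s<t}\frac{400m^2\zeta n}{(j-h_s)^2}\le C\zeta n.$$
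Under $\mathbb P'$, given all other entries, an entry is therefore uniform on a set of at least $(1-C\zeta)n$ values. It follows that, given any of the other entries, it takes each value with probability at most
$$(1+C\zeta)/n\le2/n. \tag{16}$$

Let $v$ be a fixed test and $d\ge1$. Take at most $md$ unexposed entries $i$, and add those values $v_i$ which do not exceed $d/(20m)$. By (16), each term has conditional second moment at most $2\zeta$. By Lemma A.1,
$$\mathbb P'(\text{this sum exceeds }d/2)\le C\zeta d^{-10}. \tag{17}$$
This remains true after conditioning on other entries.

By (14), the exposed blocks contribute at most $d/2$ to $\Sigma_s(d)$ when $d>h-h_s$. Under $\mathcal A$, every other term of this sum is at most $d/(20m)$. Thus
$$\mathbb P'(\mathcal B^c)\le\sum_{s<t}\ \sum_{d>h-h_s}C\zeta d^{-10}\le C\zeta.$$
So the conditional law of the key is at most $(1+C\zeta)\mathbb P'\le2\,\mathbb P'$, and item 1 follows from (16). Also, each outcome of the next $\ell$ blocks has probability at most $(1+C\zeta)^{\ell m+1}n^{-\ell m}$. Under sampling without replacement it has probability at least $n^{-\ell m}$. This proves item 2.

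For item 3, work under $\mathbb P'$ and condition on the next $\ell$ blocks, so that $v=v^t$ is fixed. If $D'_t=d\ge1$, there are two possibilities. Either the truncated sum over the blocks $h_t+1,\dots,h_t+d$ exceeds $d/2$, or there are $d'\le d$ and $i\in S_{h_t+d'}$ with $d<20mv_i$. By (16) and (17),
$$\mathbb E'D'_t\le\sum_{d\ge1}C\zeta d^{-9}+\frac{2m}{n}\sum_{i=1}^n\ \sum_{1\le d'<20mv_i}20mv_i\le C\zeta+\frac{800m^3\|v\|^2}{n}\le C\zeta.$$
Passing to the true conditional law at most doubles this bound. □

## 6 The lower bounds

Let $\mathcal M_n$ be the class of smooth maps $F:\mathbb R^n\to\mathbb R^n$ with Lipschitz Jacobian which are $n^{-1/2}$-strongly monotone and $n^{1/2}$-Lipschitz, and whose solution of (3) satisfies $1/4\le\|x^*\|\le1$ and $\|F(x^*)\|\le1$.

**Theorem 6.1.** *For every $\theta\in(0,1]$ there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $1\le k\le cn$. For every randomized method which makes $k$ $\theta$-separable queries and outputs $\hat x$, there is a convex function $f$ with $F=\nabla f\in\mathcal M_n$ such that, with probability at least $2/3$,*
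$$\|\hat x-x^*\|\ge\frac12\exp\Big(-\frac{Ck}{\sqrt n}\Big)\|x^*\|.$$

**Theorem 6.2.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $1\le k\le cn/\log^2n$. For every randomized method which makes $k$ queries of non-linear rank at most $cn/\log n$ and outputs $\hat x$, there is $F\in\mathcal M_n$ such that, with probability at least $2/3$,*
$$\|\hat x-x^*\|\ge\frac12\exp\Big(-\frac{Ck\log^{3/2}n}{\sqrt n}\Big)\|x^*\|.$$

*Proof of both theorems.* For Theorem 6.1 use the gradient chain, with $\ell=1$ and $p=\theta^2/4$. For Theorem 6.2 use the directed chain, with $\ell=\lceil\log_2n\rceil$ and $p=1/2$. In both cases take $\zeta=c_0/\ell$, where $c_0$ is sufficiently small in terms of $m$ and $p$.

Let $\bar x=\bar u_+$, with $\bar u$ as in Lemma 3.3. The number $L=2\|\bar x\|=2\|\bar u_-\|$ does not depend on the key. By Lemma 3.3, $x\mapsto F(Lx)/L$ belongs to $\mathcal M_n$ for large $n$. This change of scale preserves relative errors and both classes of queries, so we may work with $F$ itself. By averaging, it suffices to prove the bounds for a fixed seed and a uniform key.

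We simulate the method with Procedure 1. In round $t$, let $G$ be the first unanswered query. After step **1)**, compute $z=z_{h_t}(G)$ and choose
$$v^t=\frac{8|z|}{\gamma\|z\|},$$
with $v^t=0$ if $z=0$. By (4), $\|v^t\|^2\le\zeta n$. If $D_t=0$, then (9) holds. If (8) also holds, then by Lemma 3.4 the exposed blocks determine the true answer to $G$, and we give it to the method. Otherwise $G$ is kept for the next round.

By Lemmas 4.1, 4.2 and 5.1, given the past, each round answers a query with probability at least $p-C\ell\zeta\ge p/2$. Stop at the end of the first round after which all $k$ queries are answered or more than $N/2$ blocks are exposed. This is a bounded stopping time, and its mean is at most $2k/p$. By (15) and Lemma 5.1, the final number $h$ of exposed blocks satisfies
$$\mathbb Eh\le1+(\ell+2)\frac{2k}{p}\le\frac{7\ell k}{p}.$$
Hence $h\le H:=28\ell k/p$ with probability at least $3/4$. For $c$ small, the restrictions on $k$ give $H\le N/2$. On the event $h\le H$, all queries have therefore been answered, and $\hat x$ is determined by the history.

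Condition on such a history. Let $\hat x'$ and $\bar x'$ be the restrictions of $\hat x$ and $\bar x$ to the coordinates outside $S_1\cup\dots\cup S_h$. The non-zero values of $\bar x'$ are fixed, there are at most $\zeta n$ of them, and only their positions are random. By item 1 of Lemma 5.1,
$$\mathbb E|\langle\hat x',\bar x'\rangle|\le\frac4n\|\hat x'\|_1\|\bar x'\|_1\le4\sqrt\zeta\,\|\hat x'\|\,\|\bar x'\|.$$
So $|\langle\hat x',\bar x'\rangle|\le\frac12\|\hat x'\|\|\bar x'\|$ with conditional probability at least $9/10$. In this case
$$\|\hat x-\bar x\|\ge\frac{\sqrt3}2\|\bar x'\|\ge\frac{\sqrt3}2\,q^H\sqrt{1-q^N}\,\|\bar x\|.$$
Since $\gamma N$ is of order $\sqrt{\zeta n}$, we have $q^N\to0$ and $r_N/\gamma=o(q^{N/2})$. Lemma 3.3 then gives, for large $n$,
$$\|\hat x-x^*\|\ge\tfrac12q^H\|x^*\|\ge\tfrac12e^{-800\gamma H}\|x^*\|.$$
This holds with probability at least $\frac34\cdot\frac9{10}>\frac23$. Finally, $\gamma H$ is a constant multiple of $k\ell^{3/2}/\sqrt n$. □

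Combining Theorem 6.1 with Proposition 2.3, we obtain the exact order of the complexity.

**Corollary 6.3.** *Fix $\theta\in(0,1]$, let $n$ be large, and let $e^{-\sqrt n}\le\varepsilon\le1/n$. Consider the continuous monotone maps with $\|F(\mathbf 1/\sqrt n)\|\le n$ for which (3) has a solution in the unit ball. The least number of $\theta$-separable queries with which a randomized method finds an $\varepsilon$-solution of each such problem, with probability at least $1/2$, is*
$$\Theta\big(\sqrt n\log(1/\varepsilon)\big).$$
*The same is true for the subclass of gradient maps in $\mathcal M_n$.*

*Proof.* The upper bound is Proposition 2.3 with $\nu_0=n^{3/2}$. Each $F\in\mathcal M_n$ satisfies $\|F(\mathbf 1/\sqrt n)\|\le1+2\sqrt n\le n$. If $(x,s)$ is an $\varepsilon$-solution for such an $F$, then
$$n^{-1/2}\|x-x^*\|^2\le\langle F(x)-F(x^*),x-x^*\rangle\le\langle x,s\rangle+\varepsilon\|x-x^*\|\le\varepsilon(1+\|x-x^*\|).$$
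Since $\varepsilon\sqrt n\le\sqrt\varepsilon$, this gives $\|x-x^*\|\le2\varepsilon^{1/4}$. By Theorem 6.1, either $k>cn$ or $\exp(-Ck/\sqrt n)\le16\varepsilon^{1/4}$. In both cases $k=\Omega(\sqrt n\log(1/\varepsilon))$. □

The non-linearity of $F$ is essential in Lemma 3.4. Our argument does not decide whether the same bounds hold for randomized methods when $F$ is affine.

## A A Basic Inequality

The following form of Bennett's inequality [3] was used in Lemma 5.1.

**Lemma A.1.** *Let $m\ge2$, $d\ge1$ and $800m^3\zeta<1$. Let $X_1,X_2,\dots$ be at most $md$ random variables with values in $[0,d/(20m)]$. Suppose that each has second moment at most $2\zeta$, conditionally on the previous ones. Then*
$$\mathbb P\Big(\sum_iX_i>d/2\Big)\le e\,\big(800m^3\zeta/d\big)^{10}.$$

*Proof.* Let $B=d/(20m)$ and $s>0$. For $0\le X\le B$ we have $e^{sX}\le1+sX+X^2e^{sB}/B^2$. Successive conditioning gives
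$$\mathbb Ee^{s\sum X_i}\le\exp\big(smd\sqrt{2\zeta}+2md\zeta e^{sB}/B^2\big).$$
Choose $s$ so that $e^{sB}=d/(800m^3\zeta)$. Since $m\sqrt{2\zeta}\le1/4$, the right-hand side is at most $e^{1+sd/4}$. By Markov's inequality, the probability is at most $e^{1-sd/4}=e\,(800m^3\zeta/d)^{5m}$. □

## B Short steps with exact proximal subproblems

We prove Proposition 2.3 by following the proximal primal-dual path of [14], without linearizing $F$. Products and quotients of vectors are coordinatewise. We maintain
$$x,s>0,\qquad s=F(x)+\nu x,\qquad\mu=\nu/n,\qquad\|xs-\mu\mathbf 1\|\le\mu/4. \tag{18}$$

To start, let $x^0=\mathbf 1/\sqrt n$ and $\nu=\nu_0$, and solve $F(x)+2\nu(x-x^0)=0$. By monotonicity, $d=x-x^0$ satisfies $\|d\|\le\|F(x^0)\|/(2\nu)\le1/(2\sqrt n)$. Then $s=\nu(x^0-d)$ and $xs=\mu\mathbf 1-\nu d^2$, so (18) holds.

Under (18), monotonicity gives $\nu\langle x,x-x^*\rangle\le\langle x,s\rangle\le5\nu/4$, and hence $\|x\|\le2$. Thus $(x,s)$ is an $\varepsilon$-solution as soon as $\nu\le\varepsilon/2$.

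Let $\delta=1/(8\sqrt n)$, $\nu'=(1-\delta)\nu$ and $\mu'=(1-\delta)\mu$. One affine separable query solves
$$s'=F(x')+\nu'x',\qquad s\,\Delta x+x\,\Delta s=\mu'\mathbf 1-xs.$$
By monotonicity,
$$\langle\Delta x,\Delta s\rangle\ge\nu'\|\Delta x\|^2-2\delta\nu\|\Delta x\|\ge-\delta^2\nu^2/\nu'\ge-\mu/32.$$
Since $\|\mu'\mathbf 1-xs\|\le3\mu/8$ and $xs\ge\frac34\mu\mathbf 1$,
$$\|x's'-\mu'\mathbf 1\|=\|\Delta x\,\Delta s\|\le\frac12\Big\|\frac{\mu'\mathbf 1-xs}{\sqrt{xs}}\Big\|^2-\langle\Delta x,\Delta s\rangle\le\frac\mu8\le\frac{\mu'}4.$$
For $0\le t\le1$,
$$(x+t\Delta x)(s+t\Delta s)=(1-t)xs+t\mu'\mathbf 1+t^2\Delta x\,\Delta s>0,$$
so $x',s'>0$ by continuity. Hence (18) is preserved, and $\nu\le\varepsilon/2$ after $\lceil8\sqrt n\log(2\nu_0/\varepsilon)\rceil$ steps. □
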